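# Distribution-Free Learning of Smooth Functions from Examples and Noisy Queries with Real- and Vector-Valued Determination Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A determination tree tells a learner which hidden attributes are functions of which others. Tadepalli and Russell showed how to exploit such a tree when the attributes are Boolean, and left the non-Boolean case open. We give polynomial-time algorithms for real- and vector-valued attributes. They use the tree, unlabeled random examples and noisy value queries, and they work under every input distribution. Suppose that the target has $n$ inputs and is $\beta$-smooth with constant $L$, that the tree has fixed fan-in $k$, and that each hidden attribute is a continuous real function of the inputs. Then $\tilde O(n^3\epsilon^{-2}(nL/\epsilon)^{k/\beta})$ oracle calls suffice for mean squared error $\epsilon^2$. The exponent of $\epsilon$ is optimal, and the internal functions need not be smooth, monotone or invertible. If the attributes are vectors of fixed dimension $d$, on which the target depends $\beta$-smoothly, a second algorithm makes $\mathrm{poly}(n)\cdot\tilde O(\epsilon^{-2}(L/\epsilon)^{(k+1)d/\beta})$ calls. We also show that the curse of dimensionality returns if the examples are withheld, or if two-dimensional attributes are only assumed to be continuous.

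**Keywords:** determinations, tree-structured bias, compositional functions, queries, distribution-free learning, minimax rates

## 1. Introduction

Smoothness alone is a weak form of prior knowledge. Estimating a function of $n$ variables with $\beta$ derivatives to within $\epsilon$ takes about $\epsilon^{-2-n/\beta}$ noisy observations (Stone, 1982), and choosing where to observe does not help (Castro, Willett, & Nowak, 2005). Often, however, we also know that a group of inputs acts on the outcome only through a few quantities, even though we can neither measure those quantities nor write formulas for them.

Tadepalli and Russell (1998) studied knowledge of this kind in the form of a *determination tree*, in which each attribute is an unknown function of its children. For Boolean attributes, they showed that random examples and membership queries make up for the invisibility of the internal nodes, whatever the input distribution. Their learner finds an experiment that exposes a hidden bit, and then reuses it to read that bit on any input. They proposed non-Boolean internal functions as a direction for further work.

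Trees of real functions have since become a standard model in the theory of deep learning. Deep networks approximate them at a rate governed by the fan-in rather than by $n$ (Poggio, Mhaskar, Rosasco, Miranda, & Liao, 2017), and least squares over such networks attains the corresponding statistical rate (Schmidt-Hieber, 2020; Kohler & Langer, 2021). These estimators require a near-global solution of a nonconvex problem. Danhofer, D'Ascenzo, Dubach, and Poggio (2025) ask which compositional functions can be learned efficiently, and how much supervision of the intermediate values this takes.

The Boolean method does not carry over directly. An experiment may reveal a real attribute only within a narrow range, and may give the same reading for many different values. We therefore never try to read an attribute. Instead, we learn to *replace* the inputs below a node by inputs from a small standard family that have the same effect on the output. This leads to two results, neither of which needs intermediate supervision or any assumption on the distribution.

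The first result concerns a known tree of fan-in $k$ whose hidden attributes are continuous scalars, and a target that is $\beta$-smooth with constant $L$. We learn the target with
$$\tilde O\big(n^3\epsilon^{-2}(nL/\epsilon)^{k/\beta}\big)$$
examples and noisy queries (Theorem 1). For fixed $n$ and $L$, and $N$ oracle calls, the mean squared error is $N^{-2\beta/(2\beta+k)}$ up to logarithms. This is the optimal rate for a single function of $k$ observable variables.

The second result concerns a known tree whose attributes are vectors of dimension at most $d$, on which the target depends smoothly. Here the exponent $k/\beta$ becomes at most $(k+1)d/\beta$, at the cost of a further factor polynomial in $n$ (Theorem 2). This covers recursive networks with a bounded number of channels, state-space models with a bounded state dimension, and multi-index models. We do not know whether this exponent is optimal.

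For fixed $k$, $d$ and $\beta$, both algorithms run in time polynomial in $n$, $L$ and $1/\epsilon$. The depth of the tree matters only through $L$, which is polynomial in $n$ for smooth gates on a tree of logarithmic depth.

Section 2 illustrates the difficulty caused by arbitrary distributions. Sections 3 and 4 define the model. Section 5 develops the tools for the scalar algorithm, which Section 6 presents and analyzes. Section 7 treats vector-valued attributes, and Section 8 proves lower bounds. Sections 9 and 10 discuss earlier work and open problems.

## 2. Tuning a Receiver: A Motivating Example

Consider a transmitter and a receiver, each with many dials. An engineer might supply the following determinations, where $\succ$ is read "determines."

$\{$SentFrequency, TunedFrequency$\}\succ$ SignalStrength

$\{$Inductance$_1$, Capacitance$_1\}\succ$ SentFrequency

$\{$Inductance$_2$, Capacitance$_2\}\succ$ TunedFrequency

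The inductances and capacitances are in turn determined by disjoint sets of dials. We can set the dials and take a noisy reading of the signal strength.

Suppose that there are $q$ resolvable frequencies, and that the signal vanishes unless the two frequencies agree. If the devices were set independently and at random, agreement would be rare, and predicting zero would usually be right. In actual use they are often tuned to each other. The distribution then puts much of its weight on a thin set, which the learner must find through examples.

A single setting of the receiver exposes only one of the $q$ frequencies. To tabulate a gate with $k$ inputs, the obvious method tries each of its $q^k$ input combinations against $q$ receiver settings. This takes $q^{k+1}$ measurements, although the table has only $q^k$ entries. Section 6 removes the extra factor by using the intermediate value theorem. If we turn the dials gradually from one setting to another, the hidden frequency passes through every value in between, whether or not we can observe it.

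## 3. Learning from Examples and Noisy Queries

The target is a function $F:[0,1]^n\to[-1,1]$ with $n\ge2$. All functions are Borel measurable, and distances are in the maximum norm. Fix $\beta>0$ and put $r=\lceil\beta\rceil-1$.

**Definition 1.** A function $G$ on a cube is *$(\beta,L)$-smooth* if for every $x$ there is a polynomial $p_x$ of degree at most $r$ such that $|G(y)-p_x(y)|\le L\|y-x\|^\beta$ for all $y$.

By Taylor's theorem, this includes the usual Hölder classes. We assume $L\ge1$.

The learner has two oracles. EXAMPLE returns an unlabeled point drawn from an unknown distribution $P$. QUERY$(x)$ returns $F(x)+\xi$, where, given the past, $\mathbb E e^{s\xi}\le e^{s^2/2}$ for all real $s$. Standard Gaussian noise and $\pm1$ labels with mean $F(x)$ both qualify.

**Definition 2.** An algorithm *learns $F$ to accuracy $\epsilon$* under $P$ if its output $\hat F$ satisfies $\mathbb E\|\hat F-F\|_P^2\le\epsilon^2$, where $\|\cdot\|_P$ is the norm of $L^2(P)$.

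The learner is given $\beta$, $L$ and $\epsilon\le1/2$. Arithmetic operations and random draws have unit cost. Hidden constants depend only on $\beta$, the fan-in and the attribute dimensions, and $\tilde O$ also hides powers of $\log(nL/\epsilon)$. Both algorithms use the parameters
$$\theta=\frac{\epsilon}{Cn\log^2(nL/\epsilon)},\qquad J=\lceil\log_2(1/\theta)\rceil,\qquad R=\lceil\log_{3/2}(1/\theta^2)\rceil,$$
where $C$ is a sufficiently large constant.

To *measure* $F(x)$ to accuracy $\gamma$, we average $\lceil2\gamma^{-2}\ln(2/\delta)\rceil$ answers and clip the result to $[-1,1]$. This fails with probability at most $\delta$. Certain sampling steps below also fail with probability at most $\delta$ each. A run is *clean* if no measurement or sampling step fails.

The number of these steps will be bounded, on every run, by a polynomial in $nL/\epsilon$ and $\log(1/\delta)$. We may therefore take $\delta=(\epsilon/nL)^{C'}$, with $C'$ large enough that
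$$\Pr[\text{the run is not clean}]\le\theta^2. \tag{1}$$

The following lemma lets us certify a small mean squared error one scale at a time.

**LEMMA 1** *If $|\Delta|\le3$ and $\Pr[|\Delta|>3\cdot2^j\theta]\le4^{-j}$ for $j=0,\dots,J$, then $\mathbb E\Delta^2\le36(J+1)\theta^2$.*

**Proof:** Since $|\Delta|\le3\cdot2^J\theta$, we have
$$\Delta^2\le9\theta^2+\sum_{j<J}(3\cdot2^{j+1}\theta)^2\,\mathbf 1[|\Delta|>3\cdot2^j\theta].$$
Each term of the sum has expectation at most $36\theta^2$. □

## 4. Tree-Structured Bias over the Reals

Let $T$ be a rooted tree whose leaves are the $n$ inputs, and whose internal nodes have between $2$ and $k$ children. For a node $v$, let $X_v$ be the cube of assignments to the leaves below $v$. We write a full assignment as $(z,c)$, where $z\in X_v$ and the *context* $c$ assigns the other leaves.

**Definition 3.** $F$ *respects $T$ with continuous scalar attributes* if there are continuous functions $A_v:X_v\to\mathbb R$ such that $A_v$ is the identity at a leaf, equals $F$ at the root, and at each internal node is a function of the attributes of the children.

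We will use only the continuity of $A_v$ and the following consequence, obtained by following the path from $v$ to the root:
$$A_v(z)=A_v(z')\ \Longrightarrow\ F(z,c)=F(z',c)\text{ for every }c. \tag{2}$$

A unit $\sigma(\sum_j w_ju_j)$ with many inputs can be replaced by a binary tree of partial sums. Hence every tree-shaped neural network with continuous activations satisfies Definition 3 with $k=2$.

For vector-valued attributes we make a different assumption. Section 8 shows that continuity would not be enough.

**Definition 4.** $F$ is *$(\beta,L)$-smooth along $T$ with dimensions $d_v$* if, for every non-root node $v$,
$$F(z,c)=\Phi_v(A_v(z),c),$$
where $A_v:X_v\to[0,1]^{d_v}$, $d_v\ge1$, and $\Phi_v(\cdot,c)$ is $(\beta,L)$-smooth for every $c$. At a leaf, $d_v=1$ and $A_v$ is the identity. At the root we put $d_v=0$. The *width* is
$$\kappa=\max_{v\text{ internal}}\Big(d_v+\sum_{u\text{ child of }v}d_u\Big).$$

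If all $d_v\le d$, then $\kappa\le(k+1)d$. The maps $A_v$ in Definition 4 need not be continuous. We next check that the usual compositional functions meet these smoothness requirements.

**PROPOSITION 1** *Let $\beta\ge1$ and let $T$ have depth $t$. Let $F$ be a composition along $T$ of gates of $\beta$-Hölder norm at most $B$, where the non-root gates take values in unit cubes of dimension at most $d$. Then $F$ and all the maps $\Phi_v(\cdot,c)$ are $(\beta,C_1^t)$-smooth, where $C_1$ depends only on $k,d,\beta,B$.*

**Proof:** Say that a map $g$ has *scale* $s$ if the derivatives of $x\mapsto g(x/s)$ of orders $1,\dots,r$ have norm at most $1$ as multilinear maps, and its $r$th derivative is $(\beta-r)$-Hölder with constant $1$. Coordinate maps and constants have scale $1$.

Suppose the inputs of a gate have scale $s$. After rescaling by $s$, the chain rule bounds the same quantities for its output by a constant $C_0\ge1$ that does not depend on the number of variables. As $\beta\ge1$, the output has scale $C_0s$. Induction from the leaves, or from $v$, gives scale $C_0^t$. Taylor's theorem then gives $L=C_0^{\beta t}$. □

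Deep trees can also have small $L$. Let $F(x)=g(\sum_i\phi_i(x_i))$, where $\phi_i:[0,1]\to\mathbb R^d$ and $g:\mathbb R^d\to[-1,1]$ have bounded $\beta$-Hölder norms and $\beta\ge1$. Add the terms one at a time, and take the rescaled partial sums as attributes. Then Definition 4 holds with $\kappa\le2d+1$ and $L=O(n^\beta)$. Linear maps $\phi_i$ give the multi-index models.

## 5. Patches and Links

In this section and the next, $F$ is $(\beta,L)$-smooth and satisfies Definition 3.

### 5.1. Definitions and Properties

Fix $r+1$ distinct interpolation nodes in $[0,1]$, and use their products as nodes in $[0,1]^j$ for $j\le k$. Let $\Lambda\ge1$ bound the sum of the absolute values of the Lagrange basis polynomials on each of these cubes. Choose it also to bound the Lipschitz constant of every univariate interpolant of data in $[-1,1]$. Put
$$D=2(r+1)^k,\qquad \alpha=\frac{\theta}{6D+2},\qquad \tau=\frac{\alpha}{2\Lambda+1}.$$
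Let $q=2^H$ be the least power of two with $Lq^{-\beta}\le\tau$. Let $\Gamma$ be the uniform grid that divides $[0,1]$ into $\lceil\Lambda/\alpha\rceil$ intervals.

**Definition 5.** A *patch* at $v$ is an affine map $\pi:[0,1]^j\to X_v$, with $j\le k$, whose image has diameter at most $1/q$. A patch with $j=1$ is a *piece*. A *position* is a pair $(\pi,t)$, and stands for the point $\pi(t)$.

The routine Fit$(\pi,c)$ measures $F(\pi(t),c)$ to accuracy $\tau$ at the interpolation nodes, and returns the interpolating polynomial. It makes $\tilde O(\theta^{-2})$ queries.

**Definition 6.** A *link* from a patch $\pi$ to a piece $\pi'$ is a list of pairs $(p,p')$. Each pair consists of Fit$(\pi,c)$ and Fit$(\pi',c)$ for a common context $c$. The link *admits* $(t,t')$ if $|p(t)-p'(t')|\le3\alpha$ for every pair in the list.

Thus a link permits the replacement of $\pi(t)$ by $\pi'(t')$ until some experiment tells them apart. We show that a valid replacement is never lost, and that each link needs few experiments.

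**PROPOSITION 2**

*2.1. In a clean run, $p=\mathrm{Fit}(\pi,c)$ satisfies $|p(t)-F(\pi(t),c)|\le\alpha$ for all $t$.*

*2.2. In a clean run, if $A_v(\pi(t))=A_v(\pi'(s))$ for some $s\in[0,1]$, then the link from $\pi$ to $\pi'$ admits $(t,t')$ for some $t'\in\Gamma$.*

*2.3. Suppose a pair $(p,p')$ is stored only if $|p(t)-p'(t')|>6D\alpha$ for some $(t,t')$ that the link admits at that moment. Then, in any run, the link holds at most $D\log_2(\Lambda D/\alpha)$ pairs.*

**Proof:**

2.1. By Definition 1, $t\mapsto F(\pi(t),c)$ is within $\tau$ of a polynomial $p^*$ of degree at most $r$. The measured values are within $2\tau$ of $p^*$, and interpolation reproduces $p^*$. So $|p-p^*|\le2\Lambda\tau$, and the total error is at most $(2\Lambda+1)\tau=\alpha$.

2.2. By (2) and part 2.1, every stored pair has $|p(t)-p'(s)|\le2\alpha$. Moving $s$ to the nearest $t'\in\Gamma$ changes $p'$ by at most $\alpha$.

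2.3. We can write $p(t)-p'(t')=\langle b,\phi(t,t')\rangle$. Here $b\in[-1,1]^D$ lists the measured values, and $\phi(t,t')\in[-\Lambda,\Lambda]^D$ lists the Lagrange polynomials at $t$ and their negatives at $t'$. Both vectors are padded with zeros. Consider the symmetric convex body
$$K=\{y\in[-\Lambda,\Lambda]^D:\ |\langle b,y\rangle|\le3\alpha\text{ for all stored }b\}.$$

Just before a new $b$ is stored, $K$ contains a point $y=\phi(t,t')$ with $|\langle b,y\rangle|>6D\alpha$. Let $\sigma$ be the $(D-1)$-dimensional volume of $K\cap b^\perp$. The two cones with this base and apexes $\pm y$ lie in $K$, so
$$\operatorname{vol}K\ge\frac{2\sigma}{D}\cdot\frac{6D\alpha}{\|b\|_2}=\frac{12\sigma\alpha}{\|b\|_2}.$$
By Brunn's theorem, the central section of a symmetric convex body is at least as large as any parallel section. The new body therefore has volume at most $6\sigma\alpha/\|b\|_2$.

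So every stored pair at least halves the volume. The volume starts at $(2\Lambda)^D$, and $K$ always contains $[-\alpha/D,\alpha/D]^D$. The bound follows. □

### 5.2. Finding Informative Experiments

Suppose we have a rule for replacing points, and a distribution $Q$ that we can sample. Let $\Delta$ be the change in $F$ caused by applying the rule to a sample. Large changes may be rare, but they are cheap to recognize. Small changes are expensive to recognize, but matter only when they are common.

The routine Find-Error$(\Delta)$ balances these costs. For $j=0,\dots,J$, it draws $\lceil4^j\ln(1/\delta)\rceil$ samples, and estimates $\Delta$ on each to accuracy $2^j\theta$ by two measurements. It returns the first sample whose estimate exceeds $2\cdot2^j\theta$ in absolute value. Samples to which the rule does not apply have $\Delta=0$ and are skipped.

The sampling step at scale $j$ *fails* if the event $|\Delta|>3\cdot2^j\theta$ has probability more than $4^{-j}$ and yet contains none of the samples. This has probability at most $\delta$.

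**LEMMA 2** *Find-Error uses $\tilde O(\theta^{-2})$ samples and queries. In a clean run, any sample it returns has $|\Delta|>\theta$, and if it returns none, then $\|\Delta\|_Q^2\le36(J+1)\theta^2$.*

**Proof:** Scale $j$ uses $\tilde O(4^j)$ samples and $\tilde O(4^{-j}\theta^{-2})$ queries for each, and $4^J\le4\theta^{-2}$. A sample returned at scale $j$ has $|\Delta|>2^j\theta\ge\theta$. If nothing is returned, then no sample at scale $j$ has $|\Delta|>3\cdot2^j\theta$. Since no sampling step failed, Lemma 1 applies. □

## 6. The Learning Algorithm

The algorithm works from the leaves to the root. Once it has processed $v$, it can replace the inputs below $v$ by a point on one of $R$ known line segments in $X_v$, with little effect on $F$. The parent then sees only one real parameter, and a segment number, for each child.

### 6.1. Compressing Patches to Segments

The subroutine Compress (Figure 1) receives $S$ patches at a node $v$, divided into groups. The images of the patches in each group together have diameter at most $\rho/q$, where $\rho$ is a positive integer. It can also sample from a distribution $Q$ on triples $(\pi,t,c)$, each consisting of a position and a context. It produces $R$ segments for each group, and a map that sends every position to a position on a segment of its own group.

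Initially all positions are unmatched. During round $i$, the *current match* of an unmatched position $(\pi,t)$ is the first pair $(\pi',t')$, in a fixed order, such that $t'\in\Gamma$ and a link from $\pi$ to $\pi'$ opened in this round admits $(t,t')$. There may be no such pair. Put
$$\Delta_i(\pi,t,c)=F(\pi(t),c)-F(\pi'(t'),c)$$
if $(\pi,t)$ was unmatched at the start of the round and has a current match. Otherwise put $\Delta_i=0$. Computing a match takes no queries.

```
01 procedure Compress(groups of patches, ρ, Q)
02   for round i = 1, ..., R
03     draw m = ⌈S/θ²⌉ samples from Q;
04     for each group G
05       let z, z' be the points π(t) of the first two unmatched samples
06         in G (any two points of G if there are fewer than two);
07       cut the segment from z to z' into ρ equal pieces;
08       open an empty link from each patch of G to each of these pieces;
09     while Find-Error(Δ_i) returns a sample (π, t, c)
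10       let (π', t') be the current match of (π, t);
11       p := Fit(π, c);  p' := Fit(π', c);
12       if |p(t) − p'(t')| > 6Dα then store (p, p') in the link from π to π'
13       else leave the while loop;
14     make the current matches permanent;
15   send each position that is still unmatched to a fixed position
16     on a piece of its group;
17 end Compress
```

*Figure 1.* Learning to replace positions on patches by positions on a few segments.

### 6.2. Processing the Tree

A leaf starts with the single segment $[0,1]$. Suppose that $v$ has $j$ children, all of them processed. Choosing one segment for each child gives an affine map from $[0,1]^j$ to $X_v$ that does not increase distances. There are at most $R^j$ such *cubes*. We cut each into $q^j$ equal cells, and each cell is a patch.

Compressing all these cells at once would open about $q^{j+1}$ links, which is the cost we met in Section 2. We compress locally first. For $0\le\ell\le H$, a *level-$\ell$ box* is a dyadic box of side $2^\ell/q$ in one of the cubes. Its image in $X_v$ is convex and has diameter at most $2^\ell/q$.

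A level-$0$ box owns its cell. The group of a level-$\ell$ box consists of the patches owned by its $2^j$ sub-boxes. After compression, the box owns the $R2^\ell$ pieces made for that group. By convexity these pieces lie in the image of the box, so the diameter requirement of Compress holds at the next level too. A last call merges the cubes and leaves $R$ segments (Figure 2).

```
01 procedure Learn-Tree
02   for each internal node v, children before parents
03     for ℓ = 1, ..., H
04       call Compress with one group per level-ℓ box and ρ = 2^ℓ;
05     call Compress with all remaining pieces in one group and ρ = q;
06   for each piece π left at the root, p_π := Fit(π, empty context);
07   output the function that passes x through all the replacements,
08     reaches a position (π, t) at the root, and returns p_π(t);
09 end Learn-Tree
```

*Figure 2.* The algorithm for continuous scalar attributes.

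In each call, $Q$ is sampled by drawing one example from $P$ and passing it through all the replacements learned so far. Each replacement is thus trained on exactly the distribution on which it will be used.

### 6.3. Proof of Correctness

We first analyze one call to Compress, and then add up the calls.

**LEMMA 3** *A call to Compress makes $\tilde O(S\rho/\theta^2)$ oracle calls. If $\Delta$ is the change in $F$ caused by the resulting replacement, then $\mathbb E\|\Delta\|_Q^2=O(\theta^2J^2)$.*

**Proof:** Each round opens $S\rho$ links. Every iteration of the while loop, except possibly the last, stores a pair as required by Proposition 2.3. So there are $\tilde O(S\rho)$ iterations, each making $\tilde O(\theta^{-2})$ oracle calls. Line 03 is within the same bound, and $R=O(J)$.

In a clean run, a returned sample has $|\Delta_i|>\theta$. Proposition 2.1 then gives $|p(t)-p'(t')|>\theta-2\alpha=6D\alpha$, so line 13 is never reached. The loop therefore ends with Find-Error returning nothing. By Lemma 2, the matches made permanent in round $i$ satisfy
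$$\|\Delta_i\|_Q^2\le36(J+1)\theta^2. \tag{3}$$

It remains to bound the unmatched positions. Let $\mu_i$ be their probability under $Q$ at the start of round $i$. Call such a position *exposed* if its attribute $A_v(\pi(t))$ is outside the closed interval between $A_v(z)$ and $A_v(z')$, where $z,z'$ are chosen for its group in line 05.

If a position is not exposed, the intermediate value theorem gives a point of the segment with exactly the same attribute. By Proposition 2.2, in a clean run it is matched at the end of the round.

Condition on the history before the round, and consider a group whose unmatched positions have probability $\mu$. Given that at least two of the $m$ samples are unmatched positions of this group, the first two are independent draws from the conditional distribution. Among three independent draws, at least one has its attribute weakly between those of the other two. By symmetry, a third draw is exposed with probability at most $2/3$. The expected probability of the exposed positions in this group is therefore at most
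$$\tfrac23\mu+\mu\Pr[\mathrm{Bin}(m,\mu)\le1].$$
If $Y\sim\mathrm{Bin}(m+1,\mu)$, the last term equals $(\Pr[Y=1]+2\Pr[Y=2])/(m+1)$, which is at most $2/m$.

There are at most $S$ groups, and $m\ge S/\theta^2$. Using (1) for runs that are not clean, we obtain
$$\mathbb E\mu_{i+1}\le\tfrac23\mathbb E\mu_i+3\theta^2.$$
Hence $\mathbb E\mu_{R+1}\le(2/3)^R+9\theta^2\le10\theta^2$. Since $|\Delta|\le2$, this bound together with (1) and (3) gives
$$\mathbb E\|\Delta\|_Q^2\le36R(J+1)\theta^2+40\theta^2+4\theta^2=O(\theta^2J^2).\qquad\square$$

We can now prove our first main result.

**THEOREM 1** *Fix $k\ge2$ and $\beta>0$. Let the learner be given a tree $T$ of fan-in at most $k$. Let $F:[0,1]^n\to[-1,1]$ be $(\beta,L)$-smooth and respect $T$ with continuous scalar attributes. Then, under every distribution $P$, Learn-Tree learns $F$ to accuracy $\epsilon$ with*
$$\tilde O\big(n^3\epsilon^{-2}(nL/\epsilon)^{k/\beta}\big)$$
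*calls to EXAMPLE and QUERY. Its running time, and the time to evaluate its output, are polynomial in $n$, $L$ and $1/\epsilon$.*

**Proof:** There are $s\le n(H+1)$ calls to Compress. Let $x_0\sim P$ be a fresh example, and let $x_i$ be the full assignment after the $i$th replacement. Then
$$F(x_0)-\hat F(x_0)=\sum_{i=1}^{s}\big(F(x_{i-1})-F(x_i)\big)+\big(F(x_s)-\hat F(x_0)\big).$$
The $i$th call was trained on the distribution of $x_{i-1}$ and its position. By Lemma 3, each term of the sum has root mean square $O(\theta J)$, taken over the run and over $x_0$.

The last term is at most $\alpha$ in a clean run and at most $1+\Lambda$ in any run. By (1), it has root mean square $O(\theta)$. Minkowski's inequality bounds the total by $O(nHJ\theta)$. As $H$ and $J$ are $O(\log(L/\theta))$, this is at most $\epsilon$ when $C$ is large enough.

Now consider the cost at a node with $j$ children. The call at level $\ell$ has $\rho=2^\ell$ and
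$$S\le R^j\,(q/2^{\ell-1})^j\cdot R\,2^{\ell-1}.$$
Because $2\le j\le k$,
$$S\rho\le2R^{j+1}q^j\,2^{(\ell-1)(2-j)}\le2R^{k+1}q^k.$$
The call in line 05 has $S\rho\le R^{j+1}q^2\le R^{k+1}q^k$. Line 06 makes $Rq$ fits. By Lemma 3, the total number of oracle calls is $\tilde O(nq^k/\theta^2)$. Substituting $q=O((L/\theta)^{1/\beta})$ gives the stated bound.

Applying one replacement means scanning at most $Rq$ links, each with $\tilde O(1)$ stored pairs, at the $O(1/\theta)$ points of $\Gamma$. So sampling from $Q$ and evaluating $\hat F$ take polynomial time, and so does the whole algorithm. □

## 7. Vector-Valued Attributes

For a vector-valued attribute, a segment between two inputs need not pass near the attribute of a third. We now replace an input by a *signed combination* of standard inputs. Such combinations can magnify errors, and a constant factor at each node could make the total exponential in $n$. We avoid this by keeping the sum of the absolute coefficients at most $1+1/n$.

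In this section $F$ satisfies Definition 4, and we reset $q=\lceil(6L/\theta)^{1/\beta}\rceil$. Put $D_v=(r+1)^{d_v}$.

### 7.1. Short Expansions

**Definition 7.** Given a finite list of *anchors* $a\in X_v$, a *candidate* is a vector $\lambda$ of coefficients for the anchors such that $\|\lambda\|_1\le1+1/n$, at most $D_v$ entries are nonzero, and all entries are multiples of $\theta/(2D_v)$. Its *residual* at $(z,c)$ is
$$F(z,c)-\sum_a\lambda_aF(a,c).$$
It is an *expansion* of $z$ if this residual is at most $\theta$ in absolute value for every $c$.

**LEMMA 4** *For each non-root node $v$ there is an explicit $M_v=\tilde O((nq)^{d_v})$ with the following property. Every finite list of points of $X_v$ has a sublist of at most $M_v$ anchors over which every point of the list has an expansion.*

**Proof:** Write $d=d_v$. Choose an integer $m=O(n\log n)$ with $(mr+1)^{d/m}\le1+1/n$, and put $M_v=q^d(mr+1)^d$.

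Partition $[0,1]^d$ into $q^d$ cells of side $1/q$. Let $K$ be the set of attribute values of the list that lie in one cell, and suppose it is nonempty. The polynomials of degree at most $mr$, restricted to $K$, form a space of some dimension $e\le(mr+1)^d$. Fix a basis, and choose a set $B$ of $e$ points of $K$ that maximizes the absolute determinant of the evaluation matrix.

By Cramer's rule, the Lagrange functions of $B$ are bounded by $1$ on $K$. Hence $\max_K|g|\le e\max_B|g|$ for every $g$ of degree at most $mr$. Taking $g=p^m$, we get
$$\max_K|p|\le(1+1/n)\max_B|p|\qquad\text{whenever }\deg p\le r.$$

For $u\in K$, the functional $p|_B\mapsto p(u)$ is thus well defined and has norm at most $1+1/n$. By duality there is a vector $\lambda$ with $\|\lambda\|_1\le1+1/n$ such that $p(u)=\sum_{b\in B}\lambda_bp(b)$ for all $p$ of degree at most $r$. These are at most $D_v$ linear equations. A basic solution of least $\ell_1$ norm therefore has at most $D_v$ nonzero entries.

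Take as anchors one point of the list for each $b\in B$, in every cell. For any $c$, the function $\Phi_v(\cdot,c)$ is within $Lq^{-\beta}\le\theta/6$ of a polynomial of degree at most $r$ on the cell. The residual of $\lambda$ at a point with attribute $u$ is thus at most $(1+\|\lambda\|_1)\theta/6\le\theta/2$. Rounding the entries toward zero to multiples of $\theta/(2D_v)$ adds at most $\theta/2$, since $|F|\le1$. □

The learner cannot carry out this construction, because the attributes are hidden. Random anchors will serve instead. Among any $2M_v+1$ points, at most $M_v$ lack an expansion over the others. By symmetry, for any distribution,
$$\Pr[\text{a fresh draw has no expansion over }2M_v\text{ independent draws}]\le\tfrac12. \tag{4}$$

### 7.2. Learning the Expansions

**LEMMA 5** *Let $v$ be a non-root node. Let $Q$ be a distribution on pairs $(z,c)$ that we can sample, where $z$ lies in a known set of $S$ points of $X_v$. With $\tilde O(SM_v/\theta^2)$ samples and queries, and in polynomial time, we can find a nonempty set $Z_v$ of at most $2RM_v$ anchors and a vector $\lambda(z)$ with $\|\lambda(z)\|_1\le1+1/n$ for each $z$. The resulting residual $\Delta$ satisfies $\mathbb E\|\Delta\|_Q^2=O(\theta^2J^2)$.*

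**Proof:** We again use $R$ rounds, starting with every $z$ unmatched. Each round has three steps.

1. Draw $\lceil(4M_v+8\ln(1/\delta))/\theta^2\rceil$ samples, and take the first $2M_v$ unmatched points as the anchors of this round. If there are too few, complete the list arbitrarily. Let $W$ be the set of candidates over these anchors.

2. For $j=0,\dots,J$, draw $\lceil4^j(S\ln(|W|+1)+\ln(1/\delta))\rceil$ fresh samples $(z,c)$. For each, measure $F(z,c)$ and all the values $F(a,c)$ to accuracy $2^j\theta/3$. Reject for this $z$ every candidate whose measured residual exceeds $2\cdot2^j\theta$ in absolute value.

3. Match each unmatched $z$ to a candidate that was not rejected for it, if there is one.

Points left unmatched after the last round receive $\lambda(z)=0$.

We have $|W|=O((M_v/\theta)^{D_v})$. So $W$ can be enumerated in polynomial time, and $\ln|W|=\tilde O(1)$. Scale $j$ uses $\tilde O(4^jS)$ samples, with $\tilde O(M_v4^{-j}\theta^{-2})$ queries for each. This gives the stated cost.

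In a clean run, every residual measured at scale $j$ is accurate to $2^j\theta$, since $1+\|\lambda\|_1\le3$. Thus an expansion of $z$ is never rejected for $z$. Also, the candidate chosen for $z$ has true residual at most $3\cdot2^j\theta$ in absolute value on every sample of scale $j$ that contains $z$.

There are at most $(|W|+1)^S$ partial assignments of candidates to points. Define the residual of such an assignment to be zero on unassigned points. The sampling step at scale $j$ *fails* if some assignment has absolute residual above $3\cdot2^j\theta$ with probability more than $4^{-j}$, but on none of the samples. By a union bound, this has probability at most $\delta$. So in a clean run, Lemma 1 shows that the points matched in one round contribute at most $36(J+1)\theta^2$ to $\|\Delta\|_Q^2$.

Let $\mu_i$ be the probability of the unmatched points before round $i$. Step 1 *fails* if $\mu_i\ge\theta^2$ and too few unmatched points appear. By a Chernoff bound, this has probability at most $\delta$. When enough appear, the anchors are independent draws from the conditional distribution, and (4) applies. Allowing for the case $\mu_i<\theta^2$ and for runs that are not clean, we get
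$$\mathbb E\mu_{i+1}\le\tfrac12\mathbb E\mu_i+2\theta^2.$$
Hence $\mathbb E\mu_{R+1}\le5\theta^2$. Since $|\Delta|\le3$, summing over the rounds and using (1) proves the lemma. □

**THEOREM 2** *Fix $\kappa$ and $\beta>0$. Let the learner be given a tree $T$ and dimensions $d_v$ of width at most $\kappa$. Let $F:[0,1]^n\to[-1,1]$ be $(\beta,L)$-smooth along $T$ with these dimensions. Then, under every distribution $P$, $F$ can be learned to accuracy $\epsilon$ with*
$$\tilde O\big(n^{\kappa+3}\epsilon^{-2}(nL/\epsilon)^{\kappa/\beta}\big)$$
*calls to EXAMPLE and QUERY. The running time, and the time to evaluate the output, are polynomial in $n$, $L$ and $1/\epsilon$.*

**Proof:** For every non-root node $v$ we construct a finite set $Z_v\subseteq X_v$, and coefficient vectors $\lambda_v(z)$ on $Z_v$ of $\ell_1$ norm at most $1+1/n$.

At a leaf this needs no learning. Put $h=1/(2(r+1)q)$, and let $Z_v$ be the grid of spacing $h/(C_2n)$, where $C_2$ is a large integer constant. Given $z\in[0,1]$, let $g$ be the nearest grid point. Take the $r+1$ grid points that start at $g$ and proceed in steps of $h$, upward if $g\le1/2$ and downward otherwise. Let $\lambda_v(z)$ be their Lagrange weights at $z$.

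The sum of the absolute weights is $1$ at $z=g$, and is Lipschitz in $(z-g)/h$ on $[-1,1]$. Since $|z-g|/h\le1/(C_2n)$, the sum is at most $1+1/n$. All the points used are within $1/q$ of $z$, so the residual is at most $3Lq^{-\beta}\le\theta$. Moreover $|Z_v|=O(nq)$.

The coefficients at any node $v$ define a linear operator
$$(E_vG)(z,c)=\sum_{a\in Z_v}\lambda_v(z)_a\,G(a,c).$$
They also define a random replacement $K_v$. It replaces $z$ by $a$ with probability $|\lambda_v(z)_a|/(1+1/n)$, and by a fixed point of $Z_v$ with the remaining probability. Write $QK_v$ for the distribution obtained by applying it to a draw from $Q$. Jensen's inequality gives
$$\|E_vG\|_Q\le(1+1/n)\|G\|_{QK_v}. \tag{5}$$

Number the non-root nodes $1,\dots,s$, children before parents, so that $s<2n$. Put $Q_0=P$ and $Q_v=Q_{v-1}K_v$. If $v$ is internal, then under $Q_{v-1}$ the inputs below $v$ lie in the product of the sets $Z_u$ of its children. We obtain $Z_v$ and $\lambda_v$ by applying Lemma 5 to $Q_{v-1}$.

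Under $Q_s$, the whole assignment lies in the product of the sets $Z_u$ of the children of the root. We measure $F$ to accuracy $\theta$ at every point of this product, and call the resulting table $\tilde F$. The output is
$$\hat F=E_1E_2\cdots E_s\tilde F.$$
Each operator is evaluated only at points where its coefficients are defined. Telescoping gives
$$F-\hat F=\sum_{v=1}^{s}E_1\cdots E_{v-1}(F-E_vF)+E_1\cdots E_s(F-\tilde F).$$
Since $(1+1/n)^{2n}<8$, repeated use of (5) yields
$$\|F-\hat F\|_P\le8\sum_{v=1}^s\|F-E_vF\|_{Q_{v-1}}+8\|F-\tilde F\|_{Q_s}.$$
By Lemma 5, the bound at the leaves, and (1), the right side has root mean square $O(n\theta J)$. This is at most $\epsilon$ when $C$ is large enough.

At an internal non-root node, $SM_v=M_v\prod_u|Z_u|=\tilde O((nq)^\kappa)$. The size of the table at the root obeys the same bound. The total is $\tilde O(n(nq)^\kappa/\theta^2)$ oracle calls, as claimed.

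Finally, $\hat F(x)$ can be computed from the leaves upward. At a leaf put $w_v=\lambda_v(x_v)$. At an internal node with children $u_1,\dots,u_j$ put
$$w_v=\sum_{z_1\in Z_{u_1},\dots,z_j\in Z_{u_j}}w_{u_1}(z_1)\cdots w_{u_j}(z_j)\,\lambda_v(z_1,\dots,z_j).$$
At the root, the same sum with $\tilde F$ in place of $\lambda_v$ equals $\hat F(x)$. All these sums have polynomially many terms. □

## 8. Lower Bounds

We now show that the exponent in Theorem 1 cannot be improved, and that two of its hypotheses cannot be dropped. These bounds hold regardless of running time.

**THEOREM 3** *Fix $\beta$, $L=1$, and a tree $T$ with $n$ leaves and maximum fan-in $k$. Consider learners that attain accuracy $\epsilon$ for all the targets and distributions of Theorem 1, and let $\epsilon\to0$.*

*(a) With standard Gaussian noise, $\Omega(\epsilon^{-2-k/\beta})$ queries are necessary.*

*(b) If Definition 3 is relaxed to allow continuous attributes in $\mathbb R^2$, then with the same noise $\Omega(\epsilon^{-2-n/\beta})$ queries are necessary.*

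*(c) Without EXAMPLE, $\Omega(\epsilon^{-n/\beta})$ queries are necessary, even with scalar attributes and no noise.*

**Proof:** Let $\psi\ge0$ be an infinitely differentiable function supported inside $(0,1)$, with $\psi(1/2)=1$. For $m\le n$, a positive integer $q$, and $a\in\{0,\dots,q-1\}^m$, put $\psi_a(x)=\prod_{i\le m}\psi(qx_i-a_i)$. Let $\eta=c\,q^{-\beta}$, where $c>0$ is a small constant depending on $n$ and $\beta$. Then every function
$$F_s=\eta\sum_a s_a\psi_a,\qquad s_a\in\{-1,0,1\},$$
is $(\beta,1)$-smooth.

We first apply Assouad's standard argument. Let $P$ be uniform, so that examples carry no information, and let the $s_a$ be independent random signs. Suppose the learner makes at most $N\le q^m/(4\eta^2)$ queries, of which $N_a$ fall in cell $a$.

The Kullback–Leibler divergence between the transcripts for $s$ and for $s$ with $s_a$ reversed is at most $2\eta^2\mathbb E_sN_a$. Its average over $s$ and $a$ is at most $1/2$. By Pinsker's inequality, the average total variation distance is at most $1/2$. So any rule for guessing the signs gets at least a quarter of them wrong in expectation.

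Guess $s_a$ by the sign of $\int\hat F\psi_a\,dP$. Each wrong guess contributes at least $\eta^2\int\psi_a^2\,dP$ to the squared error. The expected squared error is therefore $\Omega(\eta^2)$. Choosing $q$ to be a small multiple of $\epsilon^{-1/\beta}$, we conclude that this family requires $\Omega(\epsilon^{-2-m/\beta})$ queries.

(a) Take $m=k$, and use one leaf below each child of a node $v$ that has $k$ children. Pass these coordinates up to $v$ unchanged, pass $F_s$ from $v$ to the root, and let the other internal attributes be zero. Then $F_s$ satisfies Definition 3.

(b) Take $m=n$. At each internal non-root node $v$, assign distinct unit vectors $\omega_a\in\mathbb R^2$ to the cells $a$ of $X_v$, and put
$$A_v(z)=\sum_a\omega_a\prod_{i\text{ below }v}\psi(qz_i-a_i).$$
This map is continuous. Its length is the product of the bumps, and when it is nonzero its direction identifies the cell. Hence the attributes of the children determine that of the parent, and at the root they determine $F_s$.

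(c) Each function $\pm\eta\psi_a$, with $m=n$, satisfies Definition 3 with partial products as attributes. Suppose the learner makes at most $q^n/2$ queries. When every answer is zero, there is a cell $a$ that it avoids with probability at least $1/2$. On that event its output is the same for both targets $\pm\eta\psi_a$. Let $P$ be the point mass at the center of this cell. For one of the two targets, the expected squared error is at least $\eta^2/2$. Choose $q$ as before. □

Queries are needed too, for computational reasons. The multilinear extension of a Boolean read-once formula on $T$ is $(1,n)$-smooth. It satisfies Definition 3, with the multilinear extensions of the subformulas as attributes. So the cryptographic hardness of learning on a known Boolean tree from labeled examples alone (Pitt & Warmuth, 1990; Kearns & Valiant, 1994), noted by Tadepalli and Russell, applies to our class as well.

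## 9. Related Work

The learning problem, and the use of examples to find informative contexts, come from Tadepalli and Russell (1998). Bshouty, Hancock, and Hellerstein (1995) learn arithmetic read-once formulas, whose gates are field operations, from exact answers. Representing a hidden state by an input that reaches it goes back to Angluin (1987) for automata and Sakakibara (1990) for trees. Those two algorithms rely on finitely many states and exact comparisons.

The closest statistical results are those of Schmidt-Hieber (2020) and Kohler and Langer (2021). They use labeled examples only, and allow an unknown structure, shared inputs, and a different smoothness at each gate. They do not provide polynomial-time algorithms. Theorem 1 attains their exponent for trees with a common smoothness $\beta\ge1$, in polynomial time and with polynomial dependence on $n$ and $L$. It also dispenses with smoothness of the gates. In exchange it needs the tree and queries, and it does not give their finer rate for gates of unequal smoothness.

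The hypothesis in Theorem 2 is a tree tensor network. Bachmayr, Nouy, and Schneider (2021) show that such networks approximate binary compositions of scalar functions with about $\epsilon^{-3/\beta}$ coefficients, which corresponds to our case $\kappa=3$. Methods for fitting these networks from evaluations include cross approximation (Oseledets & Tyrtyshnikov, 2010) and the active least-squares method of Haberstich, Nouy, and Perrin (2023), which works with product measures. Ridge and multi-index functions have been recovered from queries under positivity or nondegeneracy conditions (Cohen, Daubechies, DeVore, Kerkyacharian, & Picard, 2012; Fornasier, Schnass, & Vybíral, 2012). We know of no earlier polynomial-time guarantee for the classes of Theorems 1 and 2 under arbitrary distributions.

Several of our tools are borrowed. Resampling from the points not yet covered, and the symmetry argument behind (4), follow Clarkson (1995). Proposition 2.3 is a cutting-plane argument, related to the eluder dimension of linear functions (Russo & Van Roy, 2013). The division of effort among scales in Find-Error is Levin's work investment strategy (see Goldreich, 2014). The union bound in Lemma 5 is that of Blumer, Ehrenfeucht, Haussler, and Warmuth (1987). The use of maximal determinants and powers of polynomials in Lemma 4 comes from the theory of polynomial meshes (Bloom, Bos, Calvi, & Levenberg, 2012). The bound for adaptive queries underlying Theorem 3(a) is due to Castro et al. (2005).

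## 10. Conclusions and Future Work

A known determination tree, together with examples and noisy queries, removes the curse of dimensionality for smooth targets under every distribution. When the hidden attributes are continuous scalars, an efficient learner attains the optimal rate up to logarithms. When they are vectors of bounded dimension on which the target depends smoothly, the exponent is still independent of the number of inputs. Neither learner identifies the hidden attributes. Each learns only which inputs can stand in for which others.

Three questions remain. First, Theorem 2 pays for the dimension of a gate's output as well as for the dimensions of its inputs. Section 6 avoids this cost for scalars, and we do not know whether an efficient learner can avoid it for vectors. Second, it would be useful to attain the gate-by-gate rate when very smooth gates of large fan-in lie between rough gates of small fan-in. Third, Definition 4 requires each group of inputs to be summarized without reference to its context. In a general determination graph, information can cross a cut in both directions, and our replacements do not apply.
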